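# Optimal switching between two Lévy regimes: threshold solutions under a log-concavity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discounted two-regime switching problem with constant costs when the log-price follows a different Lévy process in each regime. We assume an exponential moment condition and a monotone gain from switching; this covers the identical power profits of Ly Vath and Pham. We prove that a threshold strategy is optimal if the supremum of the first process and minus the infimum of the second, at an exponential time, have log-concave distribution functions. Conversely, if the second regime violates this condition, threshold optimality fails for some Brownian first regime, profits with monotone gain, and costs. We compute the thresholds when, in addition, the first regime has no upward jumps, or when the relevant jump densities are monotone. The latter formulas also apply to identical dynamics with arbitrary jumps.

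**Key words:** Optimal switching, Lévy processes, Wiener–Hopf factorization, log-concavity, drawdown.

**MSC Classification (2020):** 60G40, 60G51, 93E20.

## 1 Introduction

A firm that pays a fixed cost whenever it changes its mode of operation is expected to follow a simple rule. It moves to the better mode when the price is high and returns when the price is low. We ask when this rule remains optimal if the price can jump, and if the mode affects the jumps as well as the drift and volatility.

Ly Vath and Pham [11] solved the two-regime problem for geometric Brownian motions. Their Theorem 4.1 treats different dynamics with identical power profits, and their Theorem 4.2 treats identical dynamics with different profits. Several regimes are considered in [13]. General one-dimensional diffusions are considered in [4] and [8], where the explicit two-threshold solutions concern identical dynamics. Xia and Yao [16] solve a problem with two Ornstein–Uhlenbeck regimes.

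With jumps, one-sided stopping and entry or exit problems for a single Lévy process are solved by Wiener–Hopf factorization in [12] and [6]. A related two-barrier control problem is solved in [3] for spectrally negative processes. The compound Poisson inventory model of [2] shows that a two-threshold rule can fail to be optimal. The work closest to ours in method is that of Aspirot, Mordecki and Sosa [1]. They give a verification theorem for Dynkin games driven by one Lévy process. It requires two monotone averaging functions, which they find in examples. Our verification step adapts this idea. The main work here is to prove that such functions exist for two different processes.

Let $M_+$ be the supremum of the first process, and $M_-$ minus the infimum of the second, at an exponential time whose rate is the discount rate. Under the integrability conditions of Section 2 and the monotone gain condition **(HG)** of Section 3, we prove the following.

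- If $M_+$ and $M_-$ have log-concave distribution functions, a threshold strategy is optimal (Theorem 4.1). The classification in [11, Theorem 4.1] therefore extends to these Lévy regimes. They may jump in both directions, and need not be ordered or have a Gaussian part. The condition holds for monotone jump densities, and also for jump-diffusions with any jump law satisfying an explicit moment bound.
- Log-concavity for $M_-$ is necessary and sufficient for threshold optimality against all Brownian first regimes, bounded profits with monotone gain, and costs (Theorem 4.2).
- Under log-concavity, one scalar equation determines the solution if regime 1 has no upward jumps and is not nonincreasing (Theorem 4.2). For monotone jump densities, or identical dynamics with arbitrary jumps, each threshold is given by its own one-parameter formula (Theorem 4.3).

We do not treat the non-monotone profit differences allowed in [11, Theorem 4.2]. Log-concavity also appears in one-sided stopping [7], but there it is a condition on the reward.

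Section 2 sets up the problem. Section 3 reduces it to a system involving only $M_+$ and $M_-$. Section 4 gives the solution. The existence proof for the reduced system is in the Appendix.

## 2 Formulation of the switching problem

Let $L^1,L^2$ be real Lévy processes with respect to a filtration satisfying the usual conditions. Denote their Lévy measures by $\nu_i$, and put $\psi_i(s)=\log E[e^{sL^i_1}]$. The discount rate is $r>0$. Throughout, we assume that for some $\beta>0$,
$$\psi_i(\beta)<r,\qquad i=1,2. \tag{2.1}$$
Let $\mathcal G$ be the class of continuous functions $h$ on $\mathbb R$ such that $|h(y)|-\varepsilon e^{\beta y}$ is bounded above for every $\varepsilon>0$. The profits $f_1,f_2$ are functions of the log-price and belong to $\mathcal G$. Brownian $L^i$ and $\beta=1$ cover the two-regime model of [11].

The switching costs satisfy $g_{12}+g_{21}>0$. We write
$$p=g_{12},\qquad q=-g_{21},\qquad\text{so that } q<p .$$
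A control $\alpha$ is a nondecreasing sequence of stopping times $\tau_n\to\infty$. Given the initial state $(y,i)$, put $\tau_0=0$, $\kappa_0=i$, $\kappa_n=3-\kappa_{n-1}$, $Y_0=y$, and
$$Y_t=Y_{\tau_n}+L^{\kappa_n}_t-L^{\kappa_n}_{\tau_n},\qquad \tau_n\le t\le\tau_{n+1}.$$
The price is $e^Y$. The value functions are
$$v_i(y)=\sup_\alpha E\Big[\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}e^{-rt}f_{\kappa_n}(Y_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}g_{\kappa_{n-1}\kappa_n}\Big],$$
where discounted terms vanish at infinite times.

Since $g_{21}=-p+(p-q)$, the cost series is an alternating series with bounded partial sums plus a series of nonnegative terms. Its expectation is therefore the limit of the expectations of its partial sums. By (2.1) and optional sampling, $E[e^{-r\tau_n+\beta Y_{\tau_n}}]\le e^{\beta y}$ and $E\int_0^\infty e^{-rt+\beta Y_t}dt<\infty$. Hence the profits are integrable, and
$$E\big[e^{-r\tau_n}|h(Y_{\tau_n})|\big]\to0\qquad\text{for all }h\in\mathcal G. \tag{2.2}$$

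The switching regions are $\mathcal S_1=\{v_2-v_1=p\}$ and $\mathcal S_2=\{v_2-v_1=q\}$. We denote by $\hat V_i\in\mathcal G$ the payoff from staying in regime $i$ forever, and set $\Delta=\hat V_2-\hat V_1$.

The *threshold strategy* $(a,b)$ leaves regime 1 as soon as $Y\ge b$, and leaves regime 2 as soon as $Y\le a$. Here $-\infty\le a<b\le\infty$, or $a=b=\pm\infty$. Its switching times tend to infinity because the $L^i$ are càdlàg. We call it *optimal* if it attains $v_i(y)$ for every $(y,i)$.

## 3 Wiener–Hopf factors, switching regions and monotone solutions

Let $T$ be an independent exponential time of rate $r$. For a Lévy process $Z$, write $\overline Z$ and $\underline Z$ for its running supremum and infimum. We use the Wiener–Hopf factorization in the following form; see [5, Chapter VI], [10, Chapter 6] and [14, Section 45].

- The variables $\overline Z_T$ and $Z_T-\overline Z_T$ are independent, and the second has the law of $\underline Z_T$.
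- The laws of $\overline Z_T$ and $-\underline Z_T$ are infinitely divisible on $[0,\infty)$ with zero drift. They charge every neighbourhood of $0$.
- For some $d\ge0$ and some measure $\pi$ on $(0,\infty)$,
$$\phi(\lambda):=1/E[e^{-\lambda\overline Z_T}]=1+d\lambda+\int(1-e^{-\lambda x})\,\pi(dx). \tag{3.1}$$

Let $M_+$ and $M_-$ be independent, with the laws of $\overline{L^1}_T$ and $-\underline{L^2}_T$. Let $H_\pm$ be their distribution functions, and define
$$P_+h(y)=E[h(y+M_+)],\qquad P_-h(y)=E[h(y-M_-)].$$
By (2.1) and the factorization, $E[e^{\beta M_+}]<\infty$. Thus $P_+$ and $P_-$ preserve $\mathcal G$ and commute. Our two conditions are:

**(HG)** $\ \Delta=P_+P_-F$ for some nondecreasing $F\in\mathcal G$.

**(HL)** $\ \log H_+$ and $\log H_-$ are concave on $(0,\infty)$.

**Example 3.1** (a) Let $f_1(y)=f_2(y)=e^{\gamma y}$ with $0<\gamma<\beta$. Then $\hat V_i=K_ie^{\gamma y}$, where $K_i=1/(r-\psi_i(\gamma))$. Label the regimes so that $K_2\ge K_1$. Then **(HG)** holds with
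$$F(y)=ce^{\gamma y},\qquad c=\frac{K_2-K_1}{E[e^{\gamma M_+}]\,E[e^{-\gamma M_-}]}. \tag{3.2}$$

(b) In the same way, **(HG)** holds whenever $\Delta$ is a constant plus a nonnegative combination of such exponentials. Here both the profits and the dynamics may differ.

(c) If $L^1$ and $L^2$ have the same law and $f_2-f_1$ is nondecreasing, **(HG)** holds with $F=(f_2-f_1)/r$.

To check **(HL)**, one can apply the next lemma to $L^1$ and to $-L^2$. Its first part combines known facts.

**Lemma 3.1** *Let $Z$ be a Lévy process with Lévy measure $\nu$. The distribution function $H$ of $\overline Z_T$ is log-concave in each of the following cases.*

*1) The restriction of $\nu$ to $(0,\infty)$ has a nonincreasing density, possibly zero. In this case $\pi$ in (3.1) also has a nonincreasing density.*

*2) We have $\lambda_0:=\nu(0,\infty)\in(0,\infty)$, the process $Z^0$ obtained by deleting the positive jumps is not nonincreasing, and*
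$$\int_0^\infty(e^{\zeta x}-1)\,\nu(dx)<r,\qquad\text{where $\zeta>0$ solves }\ \log E[e^{\zeta Z^0_1}]=r+\lambda_0. \tag{3.3}$$

Case 1) includes the Brownian, Kou, variance gamma and normal inverse Gaussian models. Case 2) puts no condition on the shape of the jump law. For instance, it covers jump-diffusions with Gaussian jumps, or jumps of one fixed size, when the intensity is small enough.

**Proof.** 1) Write $E[e^{i\xi Z_1}]=e^{-\Psi(\xi)}$. The factorization reads $(r+\Psi(\xi))E[e^{i\xi\underline Z_T}]=r\phi(-i\xi)$. Integrating against the Fourier transform of $h\in C_c^\infty(0,\infty)$ gives Vigon's identity [15]:
$$r\int h\,d\pi=E\int h(\underline Z_T+x)\,\nu(dx).$$
So $\pi$ has a nonincreasing density, which we write as $\varrho((x,\infty))$ for a measure $\varrho$. Then
$$\lambda\phi(\lambda)=\lambda+d\lambda^2+\int(e^{-\lambda s}-1+\lambda s)\,\varrho(ds)$$
is the Laplace exponent of a spectrally negative process with mean one. Since $H$ has Laplace transform $1/(\lambda\phi(\lambda))$, it is the scale function of this process. By [5, proof of Theorem VII.8], $\log H(x)=-\int_x^\infty n(\text{height}>z)\,dz$ for an excursion measure $n$. This function is concave.

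2) Split the path at the minimum of $T$ and the first positive jump time, and apply the factorization to $Z^0$. This gives
$$\overline Z_T\overset{d}{=}\mathbf e+R,\qquad R=\xi\,(J-D+M)^+ .$$
Here $\mathbf e$ is exponential with rate $\zeta$, $\xi$ is Bernoulli with mean $\lambda_0/(r+\lambda_0)$, $J$ is a positive jump of $Z$, $D\ge0$, and $M$ is a copy of $\overline Z_T$. These five variables are independent.

Thus $\overline Z_T$ has density $k(x)=\zeta E[e^{-\zeta(x-R)};R\le x]$. It tends to $0$ at infinity, and $e^{\zeta x}k(x)$ is nondecreasing. On $(0,\infty)$, the variable $R$ has density
$$k_R(x)=E[\xi\,k(x-J+D)]\le\rho\sup_{[x,\infty)}k,\qquad \rho:=E[\xi e^{\zeta J}],$$
and $\rho<1$ by (3.3). Moreover $k$ is absolutely continuous on $(0,\infty)$, with $k'=\zeta(k_R-k)$ a.e.

Suppose that $k$ is not nonincreasing. Then its maximum over some $[x_0,\infty)$, $x_0>0$, is attained at a point $x_1>x_0$. Just to the left of $x_1$ we have $k'\le\zeta(\rho k(x_1)-k)<0$ a.e., a contradiction. Hence $H$ is concave, and so log-concave. □

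We now introduce the system that replaces the variational inequalities.

**Definition 3.1** *A monotone solution for the data $(M_+,M_-,F)$ is a triple $(w,Q_1,Q_2)$ of real functions such that $w$, $Q_1$ and $-Q_2$ are nondecreasing, and*
$$w=P_+P_-F-P_+Q_1+P_-Q_2, \tag{3.4}$$
$$q\le w\le p,\qquad (p-w)Q_1=(w-q)Q_2=0, \tag{3.5}$$
$$0\le Q_1\le(F-p)^+,\qquad 0\le Q_2\le(q-F)^+. \tag{3.6}$$

The next lemma is standard; compare [12] and [1].

**Lemma 3.2** *Let $Z$ be a Lévy process. Let $Q\ge0$ be nondecreasing and zero on $(-\infty,b]$, and suppose that $u(y)=E[Q(y+\overline Z_T)]$ is finite. Then $E[e^{-r\tau}u(y+Z_\tau)]\le u(y)$ for every stopping time $\tau$. Equality holds if $y+Z_t\le b$ for all $t<\tau$.*

**Proof.** By the strong Markov property, the left side equals $E[Q(y+\sup_{\tau\le t\le T}Z_t);\tau\le T]$. Both assertions follow. □

**Proposition 3.1** *Assume **(HG)**, and let $(w,Q_1,Q_2)$ be a monotone solution. Then*
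$$v_1=\hat V_1+P_+Q_1,\qquad v_2=\hat V_2+P_-Q_2,\qquad v_2-v_1=w, \tag{3.7}$$
*and these functions are continuous. Moreover $\mathcal S_1=\{y\ge b\}$ and $\mathcal S_2=\{y\le a\}$ for some $a,b\in[-\infty,\infty]$, and the threshold strategy $(a,b)$ is optimal.*

**Proof.** Put $u_1=P_+Q_1$ and $u_2=P_-Q_2$. The nondecreasing functions $w,u_1,-u_2$ have the continuous sum $\Delta$, so each is continuous. Hence $\{w=p\}=\{y\ge b\}$ and $\{w=q\}=\{y\le a\}$ for some $a,b$. By continuity, we may replace $Q_1(y)$ by $Q_1(y-)$ and $Q_2(y)$ by $Q_2(y+)$ without changing $u_1,u_2$. Then $Q_1=0$ on $\{y\le b\}$ and $Q_2=0$ on $\{y\ge a\}$.

Set $U_i=\hat V_i+u_i$, which belongs to $\mathcal G$ by (3.6). Fix a control. Conditionally on the past at $\tau_n$, apply Lemma 3.2 to $L^1$ or its mirror image to $L^2$. We obtain
$$E[e^{-r\tau_n}U_{\kappa_n}(Y_{\tau_n})]\ge E\Big[\int_{\tau_n}^{\tau_{n+1}}e^{-rt}f_{\kappa_n}(Y_t)\,dt+e^{-r\tau_{n+1}}U_{\kappa_n}(Y_{\tau_{n+1}})\Big].$$
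Since $U_2-U_1=w\in[q,p]$, we also have $U_{\kappa_n}\ge U_{\kappa_{n+1}}-g_{\kappa_n\kappa_{n+1}}$ at $Y_{\tau_{n+1}}$. Both inequalities are equalities for the strategy $(a,b)$. Summing over $n$ and using (2.2) gives $U_i=v_i$ and the optimality of $(a,b)$. □

Monotone solutions pass to the limit.

**Lemma 3.3** *Let $M^n_\pm\ge0$ converge in law to $M_\pm$, and let nondecreasing functions $F_n$ converge pointwise to a continuous $F$. Suppose that for each $y$ the sequences $F_n(y+M^n_+)$ and $F_n(y-M^n_-)$ are uniformly integrable. If each $(M^n_+,M^n_-,F_n)$ has a monotone solution, so does $(M_+,M_-,F)$.*

**Proof.** We may assume that $M^n_\pm\to M_\pm$ a.s., the two sequences being independent. By Helly's theorem, a subsequence of the solutions converges pointwise to a monotone triple $(w,Q_1,Q_2)$ satisfying (3.5) and (3.6).

For $y$ outside a countable set, $y+M_+$ and $y-M_-$ are a.s. continuity points of $Q_1$ and $Q_2$ respectively. The integrands in (3.4) then converge a.s. They are uniformly integrable, by (3.6) and because $F_n(y+M^n_+-M^n_-)$ lies between the two given sequences. So the nondecreasing function $w+P_+Q_1-P_-Q_2$ equals the continuous function $P_+P_-F$ on a dense set, hence everywhere. □

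Taking $F_n=F\wedge n$ shows that existence needs to be proved only for bounded $F$. The following is the key result.

**Theorem 3.1** *Under **(HL)**, a monotone solution exists for every nondecreasing $F\in\mathcal G$ and all $q<p$.*

**Proof.** See the Appendix. □

**Remark 3.1** For identical dynamics, $P_+P_-$ is a normalized resolvent, and a maximum principle is available. For different dynamics, the kernel of its inverse has no fixed sign in general. The Appendix replaces the maximum principle by an induction on the length of the continuation interval.

## 4 Solution in the two-regime case

We first settle the cases in which one direction of switching brings no gain. They are one-sided stopping problems of the type solved in [12] and [6], and they do not need **(HL)**.

**Proposition 4.1** *Assume **(HG)**.*

*1) If $F\ge q$, then $v_2=\hat V_2$, $\ v_1=\hat V_1+P_+(P_-F-p)^+$ and $\mathcal S_1=\{P_-F\ge p\}$.*

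*2) If $F\le p$, then $v_1=\hat V_1$, $\ v_2=\hat V_2+P_-(q-P_+F)^+$ and $\mathcal S_2=\{P_+F\le q\}$.*

*In both cases a threshold strategy is optimal.*

**Proof.** In case 1), the triple $\big(P_+(p\wedge P_-F),\,(P_-F-p)^+,\,0\big)$ is a monotone solution, so Proposition 3.1 applies. The form of $\mathcal S_1$ follows because $M_+$ charges every neighbourhood of $0$. Case 2) is symmetric. □

The remaining case is
$$F(-\infty)<q<p<F(+\infty). \tag{4.1}$$

**Remark 4.1** Under (4.1), an optimal threshold strategy has finite thresholds. Indeed, $b=\infty$ would give $\hat V_1=v_1\ge\hat V_2-p$, whereas $\Delta(+\infty)=F(+\infty)>p$. Likewise $a>-\infty$.

### 4.1 Different dynamics with log-concave factors

For $a<b$, let $O_+h(y)=E[e^{-r\tau}h(y+L^1_\tau)]$, where $\tau$ is the entrance time of $y+L^1$ into $[b,\infty)$. Define $O_-$ in the same way from $L^2$ and $(-\infty,a]$.

**Theorem 4.1** *Assume **(HG)**, **(HL)** and (4.1). Then $v_2-v_1$ is continuous and nondecreasing, and there are finite $a<b$ such that*
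$$\mathcal S_1=[b,\infty),\qquad \mathcal S_2=(-\infty,a].$$
*The strategy $(a,b)$ is optimal. We have $v_i=\hat V_i+u_i$, where*
$$u_2=\sum_{k\ge0}(O_-O_+)^k\,O_-\big[q-\Delta+O_+(\Delta-p)\big],\qquad u_1=O_+(u_2+\Delta-p), \tag{4.2}$$
*and the series converges uniformly at a geometric rate. Given $F$, $p$ and $q$, the quantities $a,b,u_1,u_2$ depend on the dynamics only through the laws of $M_+$ and $M_-$.*

**Corollary 4.1** *Consider the identical power profits of Example 3.1(a).*

*1) If $K_1=K_2$, then $v_i=\hat V_i+(-g_{ij})^+$ for $j\ne i$.*

*2) If $K_2>K_1$ and $g_{21}\ge0$, then $\mathcal S_2=\emptyset$ and $\mathcal S_1=\{y:(K_2-K_1)e^{\gamma y}\ge g_{12}E[e^{\gamma M_+}]\}$. The values are those of Proposition 4.1 1).*

*3) If $K_2>K_1$, $g_{21}<0$ and **(HL)** holds, then the conclusions of Theorem 4.1 hold.*

For Brownian regimes the variables $M_\pm$ are exponential. Condition **(HL)** is then automatic, and we recover the classification of [11, Theorem 4.1].

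**Economic interpretation.** In regime 1 the firm waits for a record high of the price, and in regime 2 for a record low. Under **(HL)**, once the gain $\Delta$ is known, only the laws of these records matter for the decision. Without **(HL)** this can fail. Jumps of a preferred size can make some higher prices worse moments to switch than lower ones; see Remark 4.2.

**Proof of Theorem 4.1 and Corollary 4.1.** The structure of the solution follows from Theorem 3.1, Proposition 3.1 and Remark 4.1. So does the last assertion of the theorem, since Definition 3.1 involves only $M_\pm,F,p,q$.

By Lemma 3.2,
$$u_1=O_+(u_2+\Delta-p),\qquad u_2=O_-(u_1+q-\Delta). \tag{4.3}$$
The function $u_2$ is bounded by (3.6). On bounded functions, $O_-O_+$ has norm at most $\mathbb P(M_+\ge b-a)<1$. Iterating (4.3) gives (4.2).

The corollary follows by inserting (3.2) into Proposition 4.1 and Theorem 4.1. In case 2), note that $v_2-v_1=P_+(p\wedge P_-F)>q$. □

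### 4.2 No upward jumps in the first regime, and necessity of log-concavity

In this subsection $L^1$ has no positive jumps and is not nonincreasing. Then $M_+$ is exponential with rate $m$, the positive root of $\psi_1(m)=r$. For $a\in\mathbb R$, define
$$h_a(y)=E\big[F(y-M_-)-q\,;\ y-M_->a\big],$$
$$G_a(z)=-\int_a^z me^{m(z-s)}h_a(s)\,ds,\qquad \Gamma(a)=\sup_{z\ge a}G_a(z).$$
The next lemma does not assume **(HL)**.

**Lemma 4.1** *Assume **(HG)** and (4.1), and suppose that a threshold strategy $(a,b)$ is optimal.*

*1) We have $v_2=\hat V_1+q+P_+h_a$.*

*2) The point $a$ is the only solution of $\Gamma(a)=p-q$. Moreover $F(a)<q$, and $b$ maximizes $G_a$.*

*3) Suppose that $L^1$ is a Brownian motion with drift, and let $-m'$ be the negative root of $\psi_1=r$. Then $e^{m'y}(h_a(y)-p+q)$ is nondecreasing on $(b,\infty)$.*

**Proof.** Put $u_i=v_i-\hat V_i$. The strong Markov property gives (4.3). Compare the strategy $(a,b)$ with those that first switch, or first wait until a stopping time $\tau$, and then follow $(a,b)$. This gives
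$$q\le\Delta+u_2-u_1\le p,\qquad u_i(y)\ge E[e^{-r\tau}u_i(y+L^i_\tau)]. \tag{4.4}$$

1) On $(-\infty,b]$, $u_1$ is a multiple of $e^{my}$. On this set we therefore have
$$u_1+q-\Delta=P_-R,\qquad R(y)=Ce^{my}+P_+(q-F)(y),$$
for a constant $C$. The function $R$ is continuous. Let $\rho_z$ be the entrance time of $y+L^2$ into $(-\infty,z]$. At that time $L^2$ is at its running infimum, so
$$E[e^{-r\rho_z}P_-R(y+L^2_{\rho_z})]=E[R(y+\underline{L^2}_T);\rho_z\le T]. \tag{4.5}$$
For $z=a$, this equals $u_2(y)$ by (4.3).

We claim that $R(a)=0$. If $R(a)>0$, take $y$ slightly above $a$. Then $P_-R(y)-u_2(y)=E[R(y+\underline{L^2}_T);\rho_a>T]>0$, contrary to the first relation in (4.4). If $R(a)<0$, take $y=a$ and $z$ slightly below $a$. Then (4.5) exceeds $P_-R(a)$. Since $u_2=P_-R$ on $(-\infty,a]$, this contradicts the second relation in (4.4).

Hence $R(a)=0$, and $u_2=P_-(R1_{(-\infty,a]})$. On $(-\infty,a]$, the function $R-P_+[(q-F)1_{(-\infty,a]}]$ is a multiple of $e^{my}$ that vanishes at $a$, so it is zero. Thus $u_2=P_-P_+[(q-F)1_{(-\infty,a]}]$, that is, $u_2+\Delta-q=P_+h_a$.

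2) For $z\ge a$, apply (4.4) at the hitting time of $z$. Using (4.3) at $a$, we get
$$P_+h_a(a)=u_1(a)\ge e^{-m(z-a)}\big(P_+h_a(z)-p+q\big),$$
with equality at $z=b$. This says that $G_a(z)\le p-q=G_a(b)$. In particular $h_a$ takes negative values, so $F(a)<q$.

For uniqueness, note that $\Gamma=0$ on $\{F\ge q\}$. Let $a_1<a_2$ with $F(a_2)<q$. Then $h_{a_1}\le h_{a_2}$ everywhere, and $h_{a_1}<0$ on $(a_1,a_2]$. Hence $\Gamma(a_1)\ge\Gamma(a_2)+m\int_{a_1}^{a_2}|h_{a_1}|$. So $\Gamma$ takes each finite positive value at most once.

3) The generator of $L^1$ satisfies $r-\mathcal L_1=r(1-\partial/m)(1+\partial/m')$. By (4.4), $(r-\mathcal L_1)u_1\ge0$ in the sense of distributions. On $(b,\infty)$ we have $u_1=P_+h_a-p+q$, and therefore $(1+\partial/m')(h_a-p+q)\ge0$. The assertion follows because $h_a$ is left-continuous. □

**Theorem 4.2** *1) Let $L^1$ have no positive jumps and not be nonincreasing. Assume **(HG)** and (4.1), and let $H_-$ be log-concave. Then the threshold $a$ is the unique solution of $\Gamma(a)=p-q$, and*
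$$b=\inf\{y:h_a(y)\ge p-q\},\qquad v_1=\hat V_1+P_+(h_a-p+q)^+,\qquad v_2=\hat V_1+q+P_+h_a .$$

*2) Fix $r$ and a Lévy process $L^2$ with $\psi_2(\beta)<r$ for some $\beta>0$. The following are equivalent.*

*(i) $H_-$ is log-concave.*

*(ii) A threshold strategy is optimal for every Brownian motion with drift $L^1$, all bounded continuous profits satisfying **(HG)** with bounded $F$, and all costs with $g_{12}+g_{21}>0$.*

In (ii), condition (2.1) always holds after decreasing $\beta$.

**Proof.** 1) Theorem 4.1 and Lemma 4.1 give $a$ and $v_2$. For $y>a$,
$$\frac{h_a(y)}{H_-(y-a)}=F(a)-q+\int_a^y\frac{H_-(y-s)}{H_-(y-a)}\,dF(s).$$
This is nondecreasing in $y$ by log-concavity. Hence $(h_a-p+q)^+$ is nondecreasing.

By (4.3) and (4.4), $u_1$ is the value of stopping $L^1$ with reward $P_+(h_a-p+q)$. By Lemma 3.2, that value is $P_+(h_a-p+q)^+$. Thus $v_2-v_1=q+P_+(h_a\wedge(p-q))$, which identifies $b$.

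2) Proposition 4.1 and Theorem 4.1 show that (i) implies (ii). Suppose now that (i) fails. We construct data for which (ii) fails.

*Choice of $F$ and $q$.* A monotone midpoint-concave function is concave. So there are $s>0$ and $0<x_1<x_2$ with
$$\frac{H_-(x_1)}{H_-(x_1+s)}>\frac{H_-(x_2)}{H_-(x_2+s)}.$$
After a small shift to the right, all four arguments are continuity points of $H_-$. Let $F$ be smooth and nondecreasing, with $F=0$ on $(-\infty,0]$ and $F=1$ on $[\delta,\infty)$. For $y\ge x_1$, put
$$\rho(y)=P_-F(y)\big/\mathbb P(M_-<y+s).$$
For small $\delta$ we have $\rho(x_2)<\rho(x_1)$. Also $\rho\ge P_-F(x_1)>0$. Thus $\rho_*=\inf_{[x_1,\infty)}\rho$ satisfies $0<\rho_*<\rho(x_1)\le1$.

For $q\in(0,\rho_*)$, write $h=h_{-s}$, so that $h(y)=P_-F(y)-q\,\mathbb P(M_-<y+s)$. Then $|h|\le1$, $h<0$ on $(-s,0]$, and
$$0<\underline h:=\inf_{[x_1,\infty)}h\le1-q .$$
Choose $q$ and $x_3>x_1$ such that $\rho(x_3)-q<(\rho(x_1)-\rho_*)\,\mathbb P(M_-<x_1+s)$. Then $h(x_3)<h(x_1)$.

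*Choice of $m$ and $p$.* Take $m>0$ with $e^{m(x_1+s)}-1<\underline h$. Then $G=G_{-s}$ is positive on $(-s,0]$ and smaller than $\underline h$ on $[-s,x_1]$. Since $G'=m(G-h)$ a.e., $G$ is strictly decreasing on $[x_1,\infty)$. So $0<\Gamma(-s)<\underline h$, and all maximizers of $G$ lie in $[-s,x_1]$. Put $p=q+\Gamma(-s)$. Then $0<q<p<1$, which is (4.1).

*Choice of $L^1$ and the profits.* Take $m'>0$ so small that
$$e^{m'x_3}(h(x_3)-p+q)<e^{m'x_1}(h(x_1)-p+q). \tag{4.6}$$
Let $L^1$ be the Brownian motion with drift for which $r-\mathcal L_1=r(1-\partial/m)(1+\partial/m')$. Set $f_2=0$ and $f_1=-(r-\mathcal L_1)P_+P_-F$. These profits are bounded and continuous, and $\Delta=P_+P_-F$.

If a threshold strategy $(a,b)$ were optimal, Lemma 4.1 2) would give $a=-s$ and $b\le x_1$. Since $h$ is continuous at $x_1$, Lemma 4.1 3) would then contradict (4.6). □

**Remark 4.2** Some condition on the jumps is needed even for identical power profits. Let $-L^2$ be a Poisson process, and let $L^1$ be a Brownian motion with drift so negative that (2.1) holds and $K_2>K_1$. Then $M_-$ has an atom at every integer $k\ge0$. If $F(a)<q$, the function $h_a$ jumps downward at every point $a+k$. By Lemma 4.1, no threshold strategy is optimal for any costs with $g_{21}<0$.

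### 4.3 Identical dynamics, or monotone jump densities

We now compute both thresholds when jumps can cross both of them. The condition is:

**(HZ)** There is a Lévy process $Z$ such that $\overline Z_T\overset{d}{=}M_+$ and $-\underline Z_T\overset{d}{=}M_-$.

It holds with $Z=L^1$ when the dynamics are identical, whatever the jumps. A second case comes from Vigon's theorem on "philanthropists" [15], [10, Section 6.6]. We include a short proof of the version we use.

**Lemma 4.2** *Suppose that the Lévy measures of $L^1$ and $-L^2$ have nonincreasing densities on $(0,\infty)$. Then **(HZ)** holds, and $Z$ has characteristic exponent*
$$\Psi(\xi)=\frac{r}{E[e^{i\xi M_+}]\,E[e^{-i\xi M_-}]}-r .$$

**Proof.** By Lemma 3.1, the measures $\pi_\pm$ associated with $M_\pm$ in (3.1) are mixtures of Lebesgue measures on intervals $[0,s]$. Expand $\Psi/r=\phi_+(-i\xi)\phi_-(i\xi)-1$. The terms $\phi_+(-i\xi)-1$ and $\phi_-(i\xi)-1$ are characteristic exponents. Their product is a positive mixture of $\xi^2$, of the compensated Poisson exponents $1-e^{\pm i\xi s}\pm i\xi s$, and of
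$$\int_0^s(1-e^{i\xi x})\,dx\int_0^{s'}(1-e^{-i\xi x})\,dx=\int(1-e^{i\xi x})\,n(x)\,dx,$$
where $n=s'1_{[0,s]}+s1_{[-s',0]}-1_{[0,s]}*1_{[-s',0]}\ge0$.

So $\Psi$ is continuous, negative definite and zero at $0$. It is therefore the exponent of a Lévy process $Z$, and $Z_T\overset{d}{=}M_+-M_-$. Restricting the Lévy measure of this law to each half-line identifies the two factors. □

Under **(HZ)**, consider the drawdown $D=\overline Z-Z$ and the drawup $U=Z-\underline Z$. For $\ell>0$, put $\theta_\ell=\inf\{t:D_t\ge\ell\}$ and $\eta_\ell=\inf\{t:U_t\ge\ell\}$. Define
$$\Phi_1(y,\ell)=E[F(y-D_T);T<\theta_\ell]+q\,\mathbb P(\theta_\ell\le T),$$
$$\Phi_2(y,\ell)=E[F(y+U_T);T<\eta_\ell]+p\,\mathbb P(\eta_\ell\le T).$$

**Theorem 4.3** *Assume **(HG)**, **(HZ)** and (4.1). Then the conclusions of Theorem 4.1 hold, and*
$$b=\min\{y:\sup_{\ell>0}\Phi_1(y,\ell)\ge p\},\qquad a=\max\{y:\inf_{\ell>0}\Phi_2(y,\ell)\le q\}.$$
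*For identical power profits, with $c$ as in (3.2),*
$$ce^{\gamma b}=\min_{\ell>0}\frac{p-q\,\mathbb P(\theta_\ell\le T)}{E[e^{-\gamma D_T};T<\theta_\ell]},\qquad ce^{\gamma a}=\max_{\ell>0}\frac{q-p\,\mathbb P(\eta_\ell\le T)}{E[e^{\gamma U_T};T<\eta_\ell]},$$
*and both extrema are attained at $\ell=b-a$.*

**Proof.** *Step 1: a monotone solution exists.* We may assume that $F$ is bounded. Let $N$ be an independent unit Poisson process, and put $Z^n_t=Z_{N(nt)/n}$. The generator of $Z^n$ is $n(\Pi-I)$, where $\Pi h(y)=E[h(y+Z_{1/n})]$. The extremes of $Z^n$ at time $T$ converge a.s. to those of $Z$.

By the contraction principle on bounded nondecreasing functions, there is a nondecreasing $w$ such that
$$w=q\vee(h\wedge p),\qquad h=\frac{rF+n\Pi w}{r+n}.$$
Put $\mu_1=(1+n/r)(h-p)^+$ and $\mu_2=(1+n/r)(q-h)^+$. Then $\mu_1$ and $-\mu_2$ are nondecreasing, $\mu_1\le(F-p)^+$, $\mu_2\le(q-F)^+$, and
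$$rw-n(\Pi-I)w=r(F-\mu_1+\mu_2).$$
Let $P^n_\pm$ be the operators associated with the extremes of $Z^n$. The factorization gives $w=P^n_+P^n_-(F-\mu_1+\mu_2)$. Since $P^n_-\mu_1\le\mu_1$ and $P^n_+\mu_2\le\mu_2$, the triple $(w,P^n_-\mu_1,P^n_+\mu_2)$ is a monotone solution for these data. Lemma 3.3 gives one for $(M_+,M_-,F)$. The proof of Theorem 4.1 now applies.

*Step 2: the thresholds.* Let $w=v_2-v_1=\Delta-u_1+u_2$. Under **(HZ)** we have $\Delta(y)=E[F(y+Z_T)]$, and Lemma 3.2 applies to both $u_1$ and $u_2$ with the process $Z$. Therefore
$$E\Big[\int_0^\tau re^{-rt}F(y+Z_t)\,dt+e^{-r\tau}w(y+Z_\tau)\Big]\ \begin{cases}\le w(y)&\text{if }y+Z_t\le b\text{ for }t<\tau,\\ \ge w(y)&\text{if }y+Z_t\ge a\text{ for }t<\tau.\end{cases} \tag{4.7}$$

Fix $\varepsilon>0$. Put $\sigma_0=0$ and $\sigma_{k+1}=\inf\{t\ge\sigma_k:Z_t-Z_{\sigma_k}\ge\varepsilon\}$. Let $R_t=Z_t-Z_{\sigma_k}$ on $[\sigma_k,\sigma_{k+1})$. Then $\sigma_k\to\infty$ and $-D\le R\le\varepsilon-D$. Set
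$$I_\varepsilon(y,\ell)=E\Big[\int_0^{\theta_\ell}re^{-rt}F(y+R_t)\,dt+e^{-r\theta_\ell}w(y+R_{\theta_\ell})\Big].$$
We apply (4.7) on each interval $[\sigma_k\wedge\theta_\ell,\sigma_{k+1}\wedge\theta_\ell]$ and sum over $k$. At time $\sigma_{k+1}$, the argument of $w$ is reset from a point above $y$ to $y$. The reset cannot increase $w$, and it leaves $w$ unchanged if $y=b$. Hence
$$I_\varepsilon(y,\ell)\le w(y)\quad\text{if }y+\varepsilon\le b,\qquad\qquad I_\varepsilon(b,b-a)\ge p .$$

Let $\varepsilon\to0$. Recall that $w\ge q$, with equality at $b-D_{\theta_{b-a}}\le a$. We obtain $\Phi_1(y,\ell)\le w(y)<p$ for all $y<b$ and $\ell>0$, and $\Phi_1(b,b-a)\ge p$. By continuity in $y$,
$$\max_{\ell>0}\Phi_1(b,\ell)=\Phi_1(b,b-a)=p .$$
This proves both formulas for $b$. Exchanging highs and lows proves those for $a$. □

## Appendix: proof of the existence theorem

We solve the problem on $\mathbb Z$ and then pass to the limit. Let $\pi_\pm$ be finite measures on $\{1,2,\dots\}$, with masses $|\pi_\pm|$. On bounded sequences, define
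$$A_\pm h(y)=h(y)+\sum_{t\ge1}\pi_\pm(t)\big(h(y)-h(y\pm t)\big),\qquad A=A_+A_-=A_-A_+ .$$
Until the final proof, $M_\pm$ denote integer-valued variables with generating functions $1/\big(1+\sum_t\pi_\pm(t)(1-z^t)\big)$. Thus $P_\pm=A_\pm^{-1}$.

We assume that the sequences $(H_\pm(y))_{y\ge0}$ are log-concave. Then for each $s\ge0$, the ratio $H_\pm(y-s)/H_\pm(y)$ is nondecreasing on $\{y\ge0\}$. Every statement below has a mirror image, obtained by the map $h(y)\mapsto-h(-y)$ and the exchange of $+$ and $-$.

**Lemma A.1** *Let $h$ be bounded. Suppose that $h$ is nonpositive and nonincreasing on $\{y<a\}$, and that $A_-h$ is nondecreasing on $\{y\ge a\}$. Then $h(y)/H_-(y-a)$ is nondecreasing on $\{y\ge a\}$.*

**Proof.** Take $a=0$, and write $H=H_-$ and $\pi=\pi_-$. Note that $A_-H=1_{\{y\ge0\}}$. For $n\ge1$, put
$$o_n(y)=1_{\{y\ge-n\}}+\sum_{t>n}\pi(t)H(y+n-t)=(1+|\pi|)H(y+n)-\sum_{t\le n}\pi(t)H(y+n-t).$$
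The first expression shows that $o_n(y)=1_{\{y\ge-n\}}$ for $y<0$. It also gives, for $y\ge0$,
$$A_-o_n(y)=1+\sum_{t>y+n}\pi(t)+\sum_{n<t\le y+n}\pi(t),$$
which does not depend on $y$. The second expression gives, for $y\ge0$,
$$\frac{o_n(y)}{H(y)}=\frac{H(y+n)}{H(y)}\Big(1+|\pi|-\sum_{t\le n}\pi(t)\frac{H(y+n-t)}{H(y+n)}\Big).$$
Both factors are positive and nonincreasing. So $o_n/H$ is nonincreasing.

The numbers $c_n=h(-n-1)-h(-n)$ are nonnegative and summable. Define $\tilde h$ by
$$h=h(-\infty)-\sum_{n\ge1}c_no_n+\tilde h .$$
Then $\tilde h$ and $A_-\tilde h$ vanish on $\{y<0\}$, and $A_-\tilde h$ is bounded and nondecreasing on $\{y\ge0\}$. Applying $P_-$ to $A_-\tilde h$, we get
$$\tilde h(y)=c'_0H(y)+\sum_{s\ge1}c'_sH(y-s),\qquad c'_s\ge0\ \text{ for }s\ge1 .$$
Since $h(-\infty)\le0$, every term of this decomposition of $h$, divided by $H$, is nondecreasing on $\{y\ge0\}$. □

For integers $a\le b$, call $w$ an *$[a,b]$-ramp* if it is nondecreasing, constant on $\{y\le a\}$, and constant on $\{y\ge b\}$. Put $C=(1+|\pi_+|)(1+|\pi_-|)$ and $\delta=w(b)-w(a)$. Every ramp satisfies
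$$0\le Aw(y)-w(b)\le C\delta\quad(y\ge b),\qquad\quad 0\le w(a)-Aw(y)\le C\delta\quad(y\le a). \tag{A.1}$$
Indeed, $w(b)-A_+w$ vanishes on $\{y\ge b\}$ and takes values in $[0,(1+|\pi_+|)\delta]$. Applying $A_-$ gives the first relation. The second is its mirror image.

**Lemma A.2** *Let $F$ be bounded and nondecreasing, and let $w$ be an $[a,b]$-ramp with $Aw=F$ on $[a,b]$. Put*
$$\mu_1=(F-Aw)1_{\{y>b\}},\quad \mu_2=(Aw-F)1_{\{y<a\}},\quad Q_1=P_-\mu_1,\quad Q_2=P_+\mu_2 .$$
*Then (3.4) holds, $Q_1=0$ on $\{y\le b\}$, $Q_2=0$ on $\{y\ge a\}$, and $Q_1$ and $-Q_2$ are nondecreasing. Moreover*
$$Aw(b+1)\le F(b+1),\qquad Aw(a-1)\ge F(a-1). \tag{A.2}$$

**Proof.** Identity (3.4) follows from $Aw=F-\mu_1+\mu_2$. The vanishing properties follow from the supports of $\mu_1$ and $\mu_2$.

Put $h=A_+w-w(a)+Q_1$. For $y<a$,
$$h(y)=-\sum_t\pi_+(t)\big(w(y+t)-w(a)\big),$$
which is nonpositive and nonincreasing. For $y\ge a$, we have $A_-h=F-w(a)$. So Lemma A.1 applies.

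On $\{y\ge b\}$ we have $h=\delta+Q_1$, and $h(b)=\delta\ge0$. On this set the ratio $h(y)/H_-(y-a)$ is therefore nonnegative and nondecreasing. Hence $h$, and with it $Q_1$, is nondecreasing there.

Finally, $H_-(0)\mu_1(b+1)=Q_1(b+1)\ge0$. The remaining assertions are mirror images. □

The next induction is a form of Levinson's recursion for Toeplitz systems. Inequality (A.2) makes its coefficients nonnegative.

**Lemma A.3** *For every bounded nondecreasing $F$ and all integers $a\le b$, there is an $[a,b]$-ramp $w$ with $Aw=F$ on $[a,b]$.*

**Proof.** We use induction on $n=b-a$. For $n=0$, take $w\equiv F(a)$. Assume the result for intervals of length $n$.

We first find a nonconstant $[0,n+1]$-ramp $e$ with $Ae=0$ on $[0,n]$. If $n=0$, subtract a suitable constant from $1_{\{y\ge1\}}$. If $n\ge1$, the induction hypothesis gives a $[1,n+1]$-ramp $e'$ for the data $1_{\{y\ge n+1\}}$, and a $[0,n]$-ramp $e''$ for the data $-1_{\{y\le0\}}$. The ramp $e'$ is nonconstant, since $Ae'(1)\ne Ae'(n+1)$. By (A.2), $\rho:=Ae'(0)\ge0$. Then $e=e'+\rho e''$ has the required properties.

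By (A.1),
$$Ae(n+1)\ge e(n+1)>e(0)\ge Ae(0)=0 .$$
Now let $w$ be a $[0,n]$-ramp for $F$. Then
$$w+\frac{F(n+1)-Aw(n+1)}{Ae(n+1)}\,e$$
solves the equation on $[0,n+1]$. It is a ramp, because the coefficient of $e$ is nonnegative by (A.2). Translation gives the result on every interval of length $n+1$. □

We next choose the interval so as to match the costs.

**Lemma A.4** *Let $F$ be bounded and strictly increasing, with $F(y_0)\in[q,p]$ for some integer $y_0$, and*
$$F(-\infty)<q-C(p-q),\qquad F(+\infty)>p+C(p-q).$$
*Then there is a monotone solution on $\mathbb Z$.*

**Proof.** For each pair of integers $a\le y_0\le b$, fix $(w,\mu_1,\mu_2,Q_1,Q_2)$ as in Lemmas A.3 and A.2. Extend this family to real parameters $a\le y_0\le b$ by bilinear interpolation, and extend $F$ to $\mathbb R$ by linear interpolation. The limits $q'=w(-\infty)$ and $p'=w(+\infty)$ are continuous in $(a,b)$. By (A.1) and linearity,
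$$0\le q'-F(a)\le C(p'-q'),\qquad 0\le F(b)-p'\le C(p'-q'). \tag{A.3}$$

Let $\mathcal B=[q-C(p-q),q]\times[p,p+C(p-q)]$. For $(s,t)\in\mathcal B$, take $a=F^{-1}(s)$ and $b=F^{-1}(t)$. Since $s<t$, (A.3) forces $q'<p'$. Let $\Lambda$ be the affine map sending $q'$ to $q$ and $p'$ to $p$. By (A.3), the continuous map $(s,t)\mapsto(\Lambda s,\Lambda t)$ sends $\mathcal B$ into itself. It has a fixed point by Brouwer's theorem. There $\Lambda$ fixes two distinct points, so $q'=q$ and $p'=p$.

The corresponding triple $(w,Q_1,Q_2)$ is a convex combination of triples from Lemma A.2. It therefore has the required monotonicity and signs, and satisfies (3.4). Both $\mu_1$ and $Q_1$ vanish on $\{y\le\lfloor b\rfloor\}$. At integers $y>\lfloor b\rfloor$, we have $w=p$ and $\mu_2=0$, so $\mu_1=F-Aw\le F-p$ by (A.1). Hence $(p-w)Q_1=0$ and
$$Q_1\le P_-(F-p)^+\le(F-p)^+ .$$
The conditions on $Q_2$ follow by symmetry. □

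**Proof of Theorem 3.1.** We return to the variables $M_\pm$ of Section 3, with characteristics $(d_\pm,\pi_\pm)$ and exponents $\phi_\pm$ as in (3.1). By Lemma 3.3 we may assume that $F$ is bounded. It is then uniformly continuous.

*Step 1: a discretization that preserves log-concavity.* Let $N^n_\pm$ be Poisson with mean $nM_\pm$, conditionally on $M_\pm$. Then $N^n_\pm/n\to M_\pm$ in law. The generating function of $N^n_\pm$ is $1/\phi_\pm(n(1-z))$. This has the lattice form used above, with the finite measures
$$\pi^n_\pm(t)=nd_\pm1_{\{t=1\}}+\int e^{-nx}\frac{(nx)^t}{t!}\,\pi_\pm(dx).$$
Moreover
$$\mathbb P(N^n_\pm\le j)=\frac1{j!}\int_0^\infty x^je^{-x}H_\pm(x/n)\,dx .$$
We use the moment inequality of Karlin, Proschan and Barlow [9]: if $g$ is log-concave and integrable on $(0,\infty)$, then the sequence $\frac1{j!}\int_0^\infty x^jg(x)\,dx$, $j\ge0$, is log-concave. By **(HL)**, it applies to $g(x)=e^{-x}H_\pm(x/n)$. So the lattice lemmas hold for $N^n_\pm$, with some constant $C=C_n$.

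*Step 2: passage to the limit.* Put $B_n=\|F\|_\infty+|p|+|q|+C_n(p-q)+1$, and
$$\tilde F_n(j)=F(j/n)+B_n\tanh(\varepsilon_nj),\qquad j\in\mathbb Z .$$
Here $\varepsilon_n>0$ is so small that
$$B_n\varepsilon_n\le\frac1n,\qquad B_n\,E\big[\tanh\big(\varepsilon_n(n^2+N^n_++N^n_-)\big)\big]\le\frac1n .$$
The sequence $\tilde F_n$ is strictly increasing, and its limits satisfy the inequalities of Lemma A.4. Its increments tend to zero uniformly as $n\to\infty$, so it takes a value in $[q,p]$ for large $n$. Lemma A.4 then gives a monotone solution on $\mathbb Z$.

Composing it with $y\mapsto\lfloor ny\rfloor$, we obtain a monotone solution on $\mathbb R$ for $(N^n_+/n,\,N^n_-/n,\,F_n)$, where $F_n(y)=\tilde F_n(\lfloor ny\rfloor)$. By the choice of $\varepsilon_n$, $F_n\to F$ pointwise. Also, $F_n(y\pm N^n_\pm/n)$ is the sum of a uniformly bounded term and a term tending to zero in $L^1$, so it is uniformly integrable. Lemma 3.3 completes the proof. □
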